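# Pricing American-Style Options from Trajectories: Horizon-Free Error Bounds under Uniform Approximation, and Their Computational Cost

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the pricing of an option with $N$ exercise periods from independent trajectories of the state. Payoffs lie in $[0,1]$, and the continuation value is assumed to be uniformly within $\epsilon$ of a linear combination of normalized time-state features, with weights of norm at most $B$. We give a method whose error and sample size do not depend on $N$. For each fixed $\nu>0$, it runs in polynomial time and returns a price and an exercise rule with error $O(\epsilon^{1-\nu})$. In quasi-polynomial time, the error falls to $O(\epsilon\log^2(1/\epsilon))$. Exhaustive search achieves $O(\epsilon)$, but we show that a polynomial-time method cannot, unless noisy parities in dimension $M$ can be detected in time $2^{O(M^{1-c})}$ for some $c>0$. We also prove unconditional lower bounds for statistical query methods. With a large number $K$ of features and the accuracy of $K^a$ trajectories, $a<3/2$, such methods cannot improve on the order $\sqrt N\epsilon$ of Tsitsiklis and Van Roy.**

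## I. Introduction

Options with early exercise features and many sources of uncertainty are commonly priced by regression [13], [15]. One collects trajectories of the state and works backward from expiration, fitting the value of continuing with a few features. Each fit supplies the data for the next, so errors can build up. Since an American option is a limit of contracts with more and more exercise dates, it matters whether this buildup can be prevented.

Tsitsiklis and Van Roy [15] showed that it can be exponential when the sample states are chosen arbitrarily. They also showed that sampling along trajectories limits the error to $\sqrt N\epsilon$, where $N$ is the number of periods and $\epsilon$ is the best mean-square accuracy that the features allow. Their bounds that are free of $N$, including the one for a single parameter vector shared by all dates, rely on discounting. These bounds diverge when the dates become dense in a fixed interval.

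Later analyses of regression have constants that grow with $N$ [7], [20]. The guarantees for greedy rules in [17] and for pathwise optimization in [5] deteriorate as the one-period discount factor approaches one. The method of [14] removes the horizon from the parallel computing cost, which is a different issue. Goldberg and Chen [9] reach any fixed accuracy in polynomial time without features, but they restart the simulation from intermediate states, which is impossible when trajectories are all that one has. Direct search over rules [2] is statistically sound, but optimizing the weights of a rule is intractable in general [17].

This paper considers bounded payoffs and features that approximate the optimal continuation value uniformly, within $\epsilon$, with bounded weights. Nothing is assumed about the dynamics. We obtain error $O(\epsilon^{1-\nu})$ in polynomial time for each fixed $\nu>0$, and error $O(\epsilon\log^2(1/\epsilon))$ in quasi-polynomial time. Neither the error nor the number of trajectories depends on $N$. To our knowledge, no polynomial-time method was previously known, under these assumptions alone, whose error vanishes with $\epsilon$ uniformly in $N$. We also show that the remaining gap to $O(\epsilon)$ has a computational cause. Our exponents are large, and the method is not meant for use as it stands.

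The method moves forward in time, selects the dates at which it records a value, and makes its temporal differences nearly orthogonal to polynomials in *past* features. Orthogonality is enforced by the defensive forecasting of Vovk, Takemura, and Shafer [18]. Related ideas include multicalibration [10], test functions for Bellman residuals [19], and Bellman calibration [16]. Our use of pathwise trading inequalities follows the viewpoint of [1], and one of them borrows the dyadic decomposition of the Rademacher–Menshov theorem.

Section II states the problem, and Section III describes the method. Section IV gives the lower bounds. Section V studies the intervals between selected dates, and Section VI derives the error bounds. Section VII concludes.

## II. Pricing from Trajectories

Let $x_0,\ldots,x_N$ be a Markov process under the risk-neutral measure, with $x_0$ fixed. Let $g_n=g(x_n,n)$ be the payoff at date $n$, including any discounting. Define $V_N=Q_N=g_N$ and

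$$Q_n=E[V_{n+1}\mid x_n],\qquad V_n=\max(g_n,Q_n).$$

Both sequences are supermartingales. The price is $V_0$, and the *loss* of an exercise rule $\tau$ is $V_0-E[g_\tau]$.

As in [15, Sec. VI], the features $\phi_n=\phi(x_n,n)\in\Re^K$ depend on state and time. An algorithm can evaluate $g$ and $\phi$, and it receives independent trajectories. It has no other access to the process.

*Assumption 1:* We have $0\le g_n\le1$ and $\|\phi_n\|\le1$. For known $B\ge1$ and $0<\epsilon\le1/2$, there is an unknown $r$ with $\|r\|\le B$ such that $\ell_n=r'\phi_n$ satisfies

$$|\ell_n-Q_n|\le\epsilon\quad\text{almost surely},\qquad n<N.$$

Mean-square accuracy at each date would not suffice for our purpose. Suppose that at a uniformly random date $\theta\in\{1,\ldots,N-1\}$ the state displays a label from a huge set, after which the payoff moves permanently from $1/2$ to $0$ or $1$. The price is $1/2$ if a fair coin decides the move, and $3/4$ if a fixed balanced function of the label does. When that function is chosen at random, a sample much smaller than the square root of the number of labels cannot separate the two cases. Yet in both, the features $g_n$ and $1\{n<\theta\}$ have root-mean-square error $O(N^{-1/2})$.

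Under Assumption 1, the data do contain enough information. Let $\tau_r$ be the first date with $g_n\ge r'\phi_n-\epsilon$, or $N$ if there is none. For the true $r$, this is no later than the first optimal exercise date, so $V_0=E[V_{\tau_r}]\le E[g_{\tau_r}]+2\epsilon$. As $r$ varies, these rules act on $m$ trajectories in at most $(mN+1)^K$ ways. By the usual symmetrization bound, maximizing the sample payoff gives a price and a rule with expected error

$$2\epsilon+O\big(\sqrt{K\log(mN)/m}\big).\tag{1}$$

The question is how much of this can be achieved without an exponential search.

## III. A Forward Method

The method has real parameters $\eta,\zeta$ and integer parameters $k,T$ and $d\ge2$, to be chosen in Section VI. They satisfy

$$16\epsilon\le\eta\le\tfrac18,\quad (8\epsilon/\eta)^{2k}\le\epsilon^6,\quad \zeta=\eta^2(\eta/4)^{2k},\quad 3\eta^{-3}\le\zeta T\le\eta^{-4}.\tag{2}$$

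It processes $m=\lceil(BT/\epsilon)^{6d}\rceil$ trajectories, one after another.

### A. Forecasters

A *forecaster* [18] predicts outcomes in $[0,1]$. It is given a *context* $z(p)$, a vector that is a Lipschitz function of the prediction $p$ about to be made. It holds a list of earlier contexts $z^s$ and residuals $\varrho^s$ (outcome minus prediction), and forms

$$f(p)=\sum_s\varrho^s\langle z^s,z(p)\rangle^d.$$

It answers $0$ if $f(0)\le0$, and otherwise $1$ if $f(1)\ge0$. In the remaining case, it finds by bisection a $p$ with $|f(p)|\le1/N$. Thus $f(p)(v-p)\le1/N$ for every $v\in[0,1]$.

An answer may be discarded. If it is adopted, its context and residual join the list before the forecaster is consulted again. Expanding the square one term at a time shows that $S=\sum_s\varrho^s(z^s)^{\otimes d}$ satisfies

$$\|S\|^2\le\sum_s\big((\varrho^s)^2\|z^s\|^{2d}+2/N\big).\tag{3}$$

This holds even when the outcomes depend on the predictions.

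### B. Review Dates

On each trajectory, we select *review dates* $0=\rho_0<\rho_1<\cdots$. At review $j$ we adopt an estimate $y_j$ of the continuation value, and set

$$v_j=\max(g_{\rho_j},y_j),\qquad w_j=w_{j-1}\big(1-(v_j-y_j)/\eta\big)^+,\qquad w_{-1}=1.$$

The dates in $(\rho_j,\rho_{j+1}]$ form *block* $j$. Each index $j$ has two forecasters, which persist across trajectories.

1) The *value forecaster* produces $y_j$, and its outcome is $v_{j+1}$. Its context $z_j$ consists of $1$, $w_j$, and the pairs $(\phi_{\rho_l},y_l)$ for $\max(0,j-T+1)\le l\le j$.
2) The *exit forecaster* produces numbers $\lambda_n$ at dates in block $j$. Its outcome is the indicator $X_{n+1}$ defined below. Its context is $(z_j,\phi_n,\psi(\lambda_n))$, where $\psi(\lambda)=\min(1,\zeta/\lambda)$.

After adopting $y_0$, we handle each date $n$ of the current block $j$ as follows.

1) Ask value forecaster $j+1$ for the estimate $p$ that it would give if $n$ were the next review date. If $n=N$, take $p=g_N$ instead.
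2) Set $X_n=1\{|\max(g_n,p)-y_j|>\eta\}$. When $X_n=1$ we say that an *exit* occurs.
3) If $X_n=0$ and $n<N$, obtain and adopt a forecast $\lambda_n$ from exit forecaster $j$.
4) If $X_n=1$, or $n=N$, or the exit forecasts made in this block sum to more than $\zeta$, set $\rho_{j+1}=n$ and $y_{j+1}=p$. Otherwise, discard $p$.

Once date $N$ is reached, we put $\rho_j=N$ and $y_j=v_j=g_N$ for all remaining $j$. Write $\Delta_j=v_{j+1}-y_j$, and let $\mathcal N_j$ be the set of dates in block $j$ at which an exit forecast is made.

The price estimate $\hat V$ is the average of $v_0$ over the trajectories. The rule $\hat\tau$ picks one of the $m$ trajectories uniformly at random, restores the forecasters to their state just before it, and runs the above procedure on the new trajectory. At review $j$, it exercises with probability $\min(1,(v_j-y_j)/\eta)$, and it exercises at $N$ if it has not done so before. The number of arithmetic operations is polynomial in $m$, $N$, and $K$.

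### C. Orthogonality

In analyzing the method, expectations refer to a trajectory chosen uniformly from the $m$ that are processed. Its index and all earlier trajectories count as known at date $0$. This leaves $Q_n$ and $V_n$ unchanged, and the $\rho_j$ are stopping times. We write $E_j$ for expectation given the information at date $\rho_j$.

A *test* is a polynomial of degree at most $d$ whose coefficients have absolute sum at most $\epsilon^{-2d}$. Its variables are those among $w_j$, $y_l$, $\ell_{\rho_l}$, $\ell_n$, $\psi(\lambda_n)$ that the relevant context determines.

*Lemma 1:* For every $j$ and every test $h$, with value $h_n$ at date $n$ in the second case,

$$|E[h\Delta_j]|\le\frac{\epsilon^d}{T^2},\qquad \Big|E\sum_{n\in\mathcal N_j}h_n(X_{n+1}-\lambda_n)\Big|\le\frac{\epsilon^d}{T^2}.$$

*Proof:* Each variable, and the constant $1$, is a linear form in the context with norm at most $B$. Hence $h=\langle a,z^{\otimes d}\rangle$ with $\|a\|\le(B/\epsilon^2)^d$, and each expectation equals $E\langle a,S\rangle/m$.

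All contexts satisfy $\|z\|^2\le6T$. On one trajectory, a value forecaster has at most one residual. The squared residuals of an exit forecaster sum to at most $\sum_{\mathcal N_j}(X_{n+1}+\lambda_n)\le2+\zeta$. So (3) gives $\|S\|^2\le5m(6T)^d$, and the choice of $m$ finishes the proof. **Q.E.D.**

## IV. The Cost of Preventing Accumulation

Before analyzing the method, we show that efficient algorithms cannot be expected to match (1). The obstacle is a payoff that looks like a martingale, although a rare event, hard to recognize, announces a fall.

### A. A Family of Examples

Let $(u,b)$ be a random pair with $b=\pm1$ and $E[b]=0$, and let $\mu(u)=E[b\mid u]$. Take independent copies $(u_n,b_n)$ for $1\le n<N$, and put $s=1/(2N)$. The state is $(g_n,u_n)$, where

$$g_0=g_1=\tfrac12,\qquad g_{n+1}=g_n+sb_n.$$

*Lemma 2:* Suppose that $\|\varphi(u)\|\le1$ and $|\mu(u)-r_0'\varphi(u)|\le\epsilon_0$ almost surely. Then Assumption 1 holds with $\epsilon=s\epsilon_0$, $B=3+\|r_0\|$, and $N+1+\dim\varphi$ features. If $\mu=0$, every rule earns $1/2$. If $P(\mu\le-1/2)\ge1/(N-1)$, then $V_0\ge1/2+0.3s$.

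*Proof:* Backward induction gives $Q_n=g_n+s\mu(u_n)+sc_n$, without the middle term at $n=0$. Here $c_{N-1}=0$ and

$$c_{n-1}=E(\mu+c_n)^+=c_n+E(-\mu-c_n)^+\in[0,1].$$

As features, take one half of each of $g_n$, $\varphi(u_n)$, and the indicators of the $N$ dates, with $\varphi=0$ at date $0$. This proves the first claim. If $\mu=0$, the payoff is a martingale. Under the last hypothesis, $(1/2-c_n)^+$ shrinks by a factor of at most $1-1/(N-1)$ at each step, so $c_0\ge(1-1/e)/2>0.3$. **Q.E.D.**

### B. Methods Based on Averages

A *statistical query* method [12] sees the process only by asking for expectations of $[-1,1]$-valued functions of a trajectory. Each answer may be off by a given tolerance. Tolerance $m^{-1/2}$ is the customary model for averaging over $m$ trajectories.

*Theorem 1:* Fix an even $p\ge2$ and $0<a<(p+1)/2$. There is a $c_p>0$ such that, for each large $N$, some $\epsilon$ of order $N^{-1-1/p}$ has the following property. Consider any method that makes polynomially many queries in $K$, with tolerance $K^{-a/2}$. For all large $K$, there are a problem satisfying Assumption 1 with $B=\sqrt K$, and admissible answers, for which its expected pricing error is at least

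$$c_pN^{1/p}\epsilon,\qquad\text{which is of order }\epsilon^{1-1/(p+1)}.$$

The same holds for the expected loss of a rule that it outputs.

The case $p=2$ matches the order $\sqrt N\epsilon$ of [15], at sample sizes for which (1) is already $O(\epsilon)$.

*Proof:* We use the hidden-direction construction of [6] and the correlation argument of [8].

Truncate the standard normal density far in its tails, and restore its moments of orders $0,\ldots,p$ by adding a polynomial on $[-1,1]$. This gives an even, bounded, compactly supported density $A_0$, which is at least $1/10$ on $[-1,1]$. For large $R$, put $\pi=cR^{-p}$ and

$$A_+=A_0+\pi1_{[R,R+1]}-q1_{[-1,1]},\qquad A_-(t)=A_+(-t).$$

Here $q$ is the polynomial of degree at most $p$ that keeps the moments of orders $0,\ldots,p$ unchanged. Its even part is $O(\pi R^p)$. Its odd part is $O(\pi R^{p-1})$, because the highest odd order is $p-1$. For a small $c$ depending on $p$, both $A_\pm$ are therefore densities, at least $1/20$ on $[-1,1]$.

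Let $K_0=K-N-1$, and let $v\in\Re^{K_0}$ be a unit vector. Draw a fair sign $b$. Given $b$, let $v'u$ have density $A_b$, and let $u$ be independently standard normal orthogonally to $v$. Then $\mu=(A_+-A_-)/(A_++A_-)$, evaluated at $v'u$. This ratio is $\pm1$ on $\pm[R,R+1]$ and $O(1/R)$ on the rest of the support. Hence $|\mu(u)-v'u/R|=O(1/R)$.

Replace $u$ by $0$ whenever $\|u\|>2\sqrt{K_0}$. By symmetry, $\mu(0)=0$, and for large $K$ we still have $P(\mu=-1)\ge\pi/4$. Choose $R$ so that $\pi=4/(N-1)$. Lemma 2 applies with $\varphi(u)=u/(2\sqrt{K_0})$ and $\epsilon$ of order $s/R$, where $R$ is of order $N^{1/p}$. The *null* problem, in which $u$ is standard normal and independent of $b$ before the replacement, has $\mu=0$.

Let $L_v$ be the likelihood ratio of the $N-1$ original pairs with respect to the null. The ratios of $A_\pm$ to the normal density are square integrable, and their Hermite coefficients of orders $1,\ldots,p$ vanish. Expanding in Hermite polynomials and using independence gives

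$$|E_{\rm null}[(L_v-1)(L_{\bar v}-1)]|\le C|v'\bar v|^{p+1},$$

with $C$ independent of $K$. For any small $\beta>0$, random sign vectors supply $\lfloor\exp(K_0^{2\beta}/8)\rfloor$ directions with pairwise $|v'\bar v|\le K_0^{\beta-1/2}$.

Suppose that, for $U$ of these directions, the expectation of a query exceeds its null value by more than the tolerance. The Cauchy–Schwarz inequality yields

$$U^2K^{-a}\le CU+CU^2K_0^{(\beta-1/2)(p+1)}.$$

For small $\beta$, this forces $U=O(K^a)$. The same applies to downward deviations.

Thus, for all but a vanishing fraction of the directions, the exact null answers are admissible throughout the run. The output is then the same as under the null, while the prices differ by at least $0.3s$. The payoff of an output rule can be counted as one more query, so for almost all directions the rule earns $1/2+o(1)$. For a randomized method, we apply this argument to each random seed and average. **Q.E.D.**

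### C. Arbitrary Methods

In the *noisy parity problem*, one receives pairs $(a,y)$ with $a$ uniform in $\mathbb F_2^M$. Either $y$ is an independent fair sign, or it is $(-1)^{a\cdot z}$ for a fixed unknown $z$, flipped with probability $1/8$. The task is to decide which. The algorithm of [3] takes time $2^{O(M/\log M)}$, and we know of none that takes time $2^{O(M^{1-c})}$ with $c>0$. Noisy parities are a standard source of hardness in agnostic learning; see [11].

*Theorem 2:* Let $0<\kappa<1$. Suppose that an algorithm, running in time polynomial in $N,K,B,1/\epsilon$, prices every problem satisfying Assumption 1 with expected error $O(\epsilon\,2^{(\log_2(1/\epsilon))^\kappa})$. Then, for some $c>0$, the noisy parity problem can be decided with probability $1-o(1)$ in time $2^{O(M^{1-c})}$. The same follows if the algorithm returns a polynomial-time rule with that expected loss.

*Proof:* Fix $\kappa<\omega<1$. Let $t=4\lceil M^\omega\rceil$, $h=t^\omega$, and $\beta=\lceil4M/t\rceil$. Encode $z$ as a polynomial of degree less than $t/4$ over $\mathbb F_{2^\beta}$, and let $G_1z,\ldots,G_tz\in\mathbb F_2^\beta$ be its values at distinct points. Any $t/4$ of these linear maps determine $z$.

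To generate a pair $(u,b)$, choose a uniformly random $S\subset\{1,\ldots,t\}$. If $|S|\ge t/4$, take a sample $(a,y)$ and draw $a_1,\ldots,a_t\in\mathbb F_2^\beta$ uniformly subject to $\sum_{j\in S}G_j'a_j=a$. The map on the left is onto, so the $a_j$ are uniform and independent of $S$. If $|S|<t/4$, draw the $a_j$ and $y$ uniformly. Finally, draw a fair sign $\sigma_0$, and set $u=(\sigma_0,a_1,\ldots,a_t)$ and $b=\sigma_0y$.

For independent labels, $\mu=0$. Otherwise, let $\sigma_j=(-1)^{a_j\cdot G_jz}$. The average of $\prod_{j\in S}\sigma_j$ over all $S$ is $\prod_{j=1}^t(1+\sigma_j)/2$. Therefore

$$\big|\mu(u)-\tfrac34\sigma_01\{\sigma_1=\cdots=\sigma_t=1\}\big|\le P(|S|<t/4)\le e^{-t/8}.$$

In particular, $P(\mu\le-1/2)\ge2^{-t-1}$, and we take $N=2^{t+1}+1$.

By [4], the conjunction of $t$ bits is uniformly within $2^{-h}$ of a multilinear polynomial of degree $O(\sqrt{th})$. In the variables $\sigma_j$, its coefficients are at most $2$ in magnitude. Let $\varphi$ list $\sigma_0$ times the indicators of all assignments to at most that many of the $a_j$, normalized. Lemma 2 applies with $\epsilon=2^{1-h}s$ and $K,B=2^{O(M\sqrt{h/t})}$.

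Since $\log(1/\epsilon)=O(t)$, the assumed error is $o(s)$. The price thus separates the two cases. So does the average payoff of the rule on $N^3$ fresh trajectories. All sizes involved are $2^{O(M^{1-c})}$. **Q.E.D.**

## V. Between Review Dates

We return to the method of Section III. Define

$$D_j=Q_{\rho_j}-y_j,\qquad e_j=\ell_{\rho_j}-y_j,$$

with both equal to zero when $\rho_j=N$. The true error $D_j$ cannot appear in a test, but $e_j$ can, and $|D_j-e_j|\le\epsilon$.

Skipping the dates inside a block is dangerous when the holder can foresee an exit. Let $Y_j$ indicate that block $j$ ends with an exit and that $Q_{\rho_{j+1}-1}\le Q_{\rho_j}-\eta$. In this section, $C$ denotes absolute constants.

*Lemma 3:* Let $\sigma=\pm1$. On the event $\{\sigma D_j\ge2\eta\}$,

$$\sigma D_j\le E_j\big[\max(\sigma D_{j+1},2\eta)+\sigma\Delta_j+Y_j\big].$$

*Proof:* Write $s=\rho_j$ and $t=\rho_{j+1}$. The number $V_t-v_{j+1}$ lies between $0$ and $D_{j+1}$. For $\sigma=-1$, the claim follows from $Q_s\ge E_j[V_t]$.

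Let $\sigma=1$ and $c=y_j+\eta$. For $s<n<t$ there is no exit, so $g_n\le c$. Define $Z_n=\max(Q_n,c)$ for $s\le n<t$. Put $Z_t=V_t$ if $Q_{t-1}>c$, and $Z_t=c$ otherwise.

If $Q_n>c$, then $Z_n=Q_n$ and $Z_{n+1}\ge V_{n+1}$. If $Q_n\le c$, then $Z_{n+1}\ge c=Z_n$. Hence $Z$, stopped at $t$, is a submartingale, and $Q_s=Z_s\le E_j[Z_t]$.

When $Q_{t-1}>c$, we have $Z_t-v_{j+1}\le D_{j+1}^+$. Otherwise, $Q_{t-1}\le Q_s-\eta$ and $Z_t-v_{j+1}=\eta-\Delta_j\le2\eta+Y_j$. Subtracting $y_j$ from $Q_s\le E_j[Z_t]$ gives the claim. **Q.E.D.**

The next lemma shows that exits are rarely foreseen. Sums and maxima in the next two lemmas run over $i\le j<i+T$, for any fixed $i$.

*Lemma 4:* Let $q_j\ge0$ be polynomials in $e_i,\ldots,e_j$, and let $f_n=(2(\ell_n-\ell_{\rho_j})/\eta)^{2k}$. If each $q_jf_n\psi(\lambda_n)$ is a test, then

$$E\sum_jq_jY_j\le C\eta^2E\max_jq_j+\epsilon^d/T.$$

*Proof:* If $Y_j=1$, the date $n=\rho_{j+1}-1$ belongs to $\mathcal N_j$ and has $\lambda_n\le\zeta$, $f_n\ge1$, and $X_{n+1}=1$. So $Y_j\le\sum_{\mathcal N_j}f_n\psi(\lambda_n)X_{n+1}$. Lemma 1 lets us replace $X_{n+1}$ by $\lambda_n$, and $\sum_{\mathcal N_j}\psi(\lambda_n)\lambda_n\le2\zeta$.

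Let $O_j\le1$ be the largest value of $|Q_n-Q_{\rho_j}|$ in block $j$. Then

$$f_n\le(8\epsilon/\eta)^{2k}+(4/\eta)^{2k}O_j^2.$$

Using (2), we obtain

$$E\sum_jq_jY_j\le2\eta^2E\max_jq_j+2\eta^2E\sum_jq_jO_j^2+\epsilon^d/T.$$

Write $Q$ as a martingale minus a predictable increasing process $A$. The conditional expectation of the remaining increase of $A$ is always at most $1$. Since $(A_N-A_s)^2\le2\sum_{n\ge s}(A_{n+1}-A_n)(A_N-A_n)$, its conditional second moment is at most $2$. That of the martingale part is then at most $6$. Doob's inequality in each block gives $E_j\sum_{l\ge j}O_l^2\le C$. Replacing $q_j$ by its running maximum and summing by parts, we get $E\sum_jq_jO_j^2\le CE\max_jq_j$. **Q.E.D.**

However large $N$ is, $T$ blocks nearly always reach expiration.

*Lemma 5:* Let $q\ge0$ be a polynomial in $e_i$ such that $q$ and $q(1-y_j)$ are tests. Then

$$E[q\,1\{\rho_{i+T}<N\}]\le\eta E[q]+C\epsilon^d.$$

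*Proof:* Since $y_{j+1}\le v_{j+1}\le1$,

$$\Delta_j^2\le(1-y_{j+1})^2-(1-y_j)^2+2(1-y_j)\Delta_j.$$

The number $U$ of exits in the $T$ blocks is at most $\eta^{-2}\sum_j\Delta_j^2$. By Lemma 1, $E[qU]\le\eta^{-2}(E[q]+2\epsilon^d/T)$.

If $\rho_{i+T}<N$, each of these blocks has an exit or has exit forecasts summing to more than $\zeta$. Thus

$$T\,1\{\rho_{i+T}<N\}\le U+\zeta^{-1}\sum_j\sum_{n\in\mathcal N_j}\lambda_n.$$

Multiply by $q$, take expectations, and use Lemma 1 to replace the $\lambda_n$ by their outcomes, whose sum is at most $U+1$. The claim follows from $\zeta T\ge3\eta^{-3}$. **Q.E.D.**

*Lemma 6:* Both $E|\hat V-V_0|$ and the expected loss of $\hat\tau$ are at most $E|e_0|+C\eta$.

*Proof:* The first bound follows from $E|\hat V-V_0|\le E|v_0-V_0|\le E|D_0|$.

Given the trajectory, $w_{j-1}-w_j$ is the probability of early exercise at review $j$. It vanishes unless $v_j=g_{\rho_j}$, and $w_j(v_j-y_j)\le\eta(w_{j-1}-w_j)$. Consequently,

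$$\begin{aligned}v_0+\sum_{j<T}w_j\Delta_j&=\sum_{j<T}(w_{j-1}v_j-w_jy_j)+w_{T-1}v_T\\&\le\eta+\sum_{j<T}(w_{j-1}-w_j)g_{\rho_j}+w_{T-1}v_T.\end{aligned}$$

The last line has expectation at most $\eta+E[g_{\hat\tau}]+P(\rho_T<N)$. Now apply Lemma 1 to the tests $w_j$, and Lemma 5 with $q=1$. **Q.E.D.**

## VI. Error Bounds Independent of the Horizon

The horizon has now been replaced by $T$, but $\sqrt T\epsilon$ is far too large. We will multiply Lemma 3 by polynomial weights and sum, so that the temporal differences disappear by Lemma 1. What remains resembles the gain from a trading position in the error. The position must be negligible wherever the error is near zero, and it must hardly react to fluctuations of size $\epsilon$.

We build such positions from a few earlier reviews, one at each time scale. Throughout, we may assume that $\epsilon$ is smaller than any required constant, since otherwise the bounds are trivial. Every polynomial used below then meets the coefficient bound in the definition of a test.

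### A. Nearly Linear Error

*Theorem 3:* Under Assumption 1, the parameters can be chosen so that $m\le(B/\epsilon)^{C\log^{10}(1/\epsilon)}$, and both $E|\hat V-V_0|$ and the expected loss of $\hat\tau$ are at most

$$C\epsilon\log^2(1/\epsilon).$$

The constant $C$ is absolute.

*Proof:* Take $\eta=16\epsilon$ and $k=\lceil3\log_2(1/\epsilon)\rceil$. Let $T=2^J$ be the smallest power of two allowed by (2), so that $J=O(\log^2(1/\epsilon))$. Put

$$\gamma=\eta/T,\qquad s=\lceil2^{11}(J+2)^2\ln(2/\gamma)\rceil,\qquad d'=2s(J+1),$$

and $d=d'(\lceil\log_2(2/\eta)\rceil+1)+2k+3$. Then $d=O(\log^9(1/\epsilon))$, which gives the bound on $m$.

*Step 1: The scale of the error.* For even $p\ge0$, let

$$M_p=\max\big(\eta^p,\max_jE[e_j^p]\big),\qquad \delta_p=(M_{p+2}/M_p)^{1/2}.$$

By the Cauchy–Schwarz inequality, $\delta_p$ is nondecreasing, and it lies in $[\eta,2]$. Hence some even $p\le d'\lceil\log_2(2/\eta)\rceil$ has $\delta_{p+d'}\le2\delta_p$. Fix this $p$ and write $\delta=\delta_p$. Then

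$$M_{p+l}\le M_p(2\delta)^l\qquad\text{for even }l\le d'+2.\tag{4}$$

Since $E|e_0|\le\delta_0\le\delta$, Lemma 6 reduces the theorem to $\delta\le CJ\eta$. We may thus assume that $\theta=\delta/(2J+4)$ is at least $4\eta$. In that case, $M_{p+2}=E[e_i^{p+2}]$ for some $i$.

*Step 2: Gates.* Let $c_l=(l+1)\theta$, so that $c_{J+1}=\delta/2\le1$. Put $t(x)=1/2+x/(8\delta)$. For $0\le l\le J$, define

$$\chi_l(x)=\Big(\sum_{a\ge s\,t(c_l+\theta/2)}\binom sa t(x)^a(1-t(x))^{s-a}\Big)^2.$$

We have $0\le\chi_l(x)\le\max(1,|x|/4\delta)^{2s}$ for all $x$. Within $[-4\delta,4\delta]$, Hoeffding's inequality gives $\chi_l\le\gamma$ to the left of $c_l+\theta/4$, and $\chi_l\ge1-\gamma$ to the right of $c_{l+1}-\theta/4$.

Fix $\sigma=\pm1$. We assign weights $\pi^I_j$, $j\in I$, to each dyadic subinterval $I$ of $[i,i+T)$. A single index has weight $1$. If $I$ has halves $I_1,I_2$ of length $2^l$, with $I_2$ starting at $h$, then $\pi^I$ equals $\pi^{I_1}$ on $I_1$ and $\chi_l(\sigma e_h)\pi^{I_2}$ on $I_2$. Finally, let

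$$\pi_j=\chi_J(\sigma e_i)\,\pi_j^{[i,i+T)}.$$

This is a product of at most $J+1$ gates, one of which is evaluated at $\sigma e_j$. It is a polynomial in $e_i,\ldots,e_j$ of degree at most $d'$.

*Step 3: A pathwise inequality.* Let $W_j=\max(\sigma D_j,2\eta)$ and $e^*=\max_{i\le j\le i+T}|e_j|$. Suppose in this step that $e^*\le4\delta$. Then $\pi_j\le1$, and $\pi_j\le\gamma$ whenever $\sigma D_j<2\eta$. Writing $\chi=\chi_l(\sigma e_h)$, we also have

$$\max(W_h,c_l)-\chi W_h\le(1-\chi)c_{l+1}+\gamma.\tag{5}$$

Indeed, $\chi\le\gamma$ if $W_h<c_l$, and $\chi\ge1-\gamma$ if $W_h>c_{l+1}$. The remaining case is immediate.

For $I=[a,b)$, set $G(I)=W_a-\sum_{j\in I}\pi_j^I(W_j-W_{j+1})$. Then $G(I)=W_b$ when $I$ has length one, and $G(I)=G(I_1)+\chi(G(I_2)-W_h)$ in general. Induction with (5) shows that, for length $2^l$,

$$G(I)\le\max(W_b,c_l)+(2^l-1)\gamma.$$

One more use of (5), with $h=i$ and $l=J$, yields

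$$W_i\le\sum_j\pi_j(W_j-W_{j+1})+\frac\delta2+1\{\rho_{i+T}<N\}+\eta.\tag{6}$$

*Step 4: Expectations.* Since $W_{j+1}\ge2\eta$ and $|\Delta_j|\le1$, Lemma 3 implies that, everywhere,

$$E_j[W_j-W_{j+1}]\le E_j[\sigma\Delta_j+Y_j]+1\{\sigma D_j<2\eta\}.$$

Let $q_\sigma=e_i^p(\delta+\sigma e_i)^2$. Multiply the last inequality by $q_\sigma\pi_j$, sum, and combine with (6). Apply Lemma 1 to $q_\sigma\pi_j$, and Lemmas 4 and 5 to $q_\sigma$. On the event $\{e^*>4\delta\}$, use $\pi_j\le(e^*/4\delta)^{d'}$ in place of Step 3. We obtain

$$E[q_\sigma\sigma e_i]\le(\delta/2+C\eta)E[q_\sigma]+4T\,E[q_\sigma(e^*/4\delta)^{d'}]+C\epsilon^d.$$

We have $E[(e^*)^l]\le(T+1)M_l$ for even $l$. By (4), the middle term is at most $40T(T+1)2^{-d'}\delta^2M_p$. Both it and the last term are at most $C\eta\delta^2M_p$.

Now add the two signs. The left sides sum to $4\delta E[e_i^{p+2}]=4\delta^3M_p$, while $E[q_++q_-]\le4\delta^2M_p$. Hence $\delta\le\delta/2+C\eta$. **Q.E.D.**

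### B. Polynomial Time

For polynomial time, the degree must be independent of $\epsilon$. We use a bounded number of time scales, with gates that depend on ratios of errors.

*Theorem 4:* For each $0<\nu<1$ there is a constant $C$, depending only on $\nu$, with the following property. Under Assumption 1, the parameters can be chosen so that $m\le(B/\epsilon)^C$, and both $E|\hat V-V_0|$ and the expected loss of $\hat\tau$ are at most

$$C\epsilon^{1-\nu}.$$

*Proof:* Positive constants $c,C$ now depend on $\nu$. Take $\eta=16\epsilon^{1-\nu/3}$ and $k=\lceil9/\nu\rceil$. Fix an odd integer $u\ge3(2k+6)/\nu$ and an integer $J\ge3(u+2)(2k+5)/\nu$. Let $L$ be the smallest integer for which $T=L^J$ satisfies (2). Then

$$L^{u+2}\le C\epsilon^{-\nu/3},\qquad (T/\eta)^{1/(u+1)}\le C\epsilon^{-\nu/3}.\tag{7}$$

*Step 1: Gates.* Let $\chi(t)$ be the multiple of $\int_0^t(1-x^2)^{u-1}dx$ with $\chi(1)=1$. It is odd and increasing, it has degree $2u-1$, and $\chi-1$ has a zero of order $u$ at $1$.

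The derivative of $f(x)=\ln\chi(e^x)$ lies between two positive multiples of $\min(1,|x|)^{u-1}$. It follows that

$$|f(x+y)-f(x)|\ge c\min(|y|^u,|y|),\qquad |f(y)|\le C\min(|y|^u,|y|).$$

Choose an odd integer $b\ge4u$ such that $b|f(x+y)-f(x)|\ge2|f(y)|$ for all $x,y$. Define the powers $\chi_l(t)=\chi(t)^{b^l}$. For $t>0$ and $l\ge1$, we then have

$$\chi_l(tx)\ge\chi_l(t)\chi_{l-1}(x)^2\quad\text{if }x\ge1,\tag{8}$$

and the reverse inequality if $0\le x\le1$.

Put $P=b^{J+1}$ and $d=P+2k+2$. Write $a_j=|e_j|$, and choose $i$ to maximize $E[a_i^{P+1}]=\delta^{P+1}$. By Lemma 6, it is enough to bound $\delta$. We may assume that $\delta\ge\eta$.

*Step 2: Weights.* Split $[i,i+T)$ repeatedly into $L$ equal parts. An interval of length $L^l$ has *level* $l$. Let $e_I$ and $a_I$ denote values at the left endpoint of $I$, and $\bar a_I$ the value of $a$ at its right endpoint. The root has weight $e_i^P$. A child $I'$ of an interval $I$ of level $l$ has weight

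$$h_{I'}=h_I\,\chi_l(e_{I'}/e_I).$$

A first child keeps the weight of its parent. Since $\deg\chi_l<b^{l+1}$, induction shows that a weight $h_I$ at level $l$ is a homogeneous polynomial of degree $P$, divisible by $e_I^{b^{l+1}}$. Its variables are the errors at the left endpoints of $I$ and its ancestors, and $h_Ie_I\ge0$. Writing $H_I=|h_I|$, Hölder's inequality gives

$$E[H_I/a_I^{\,r}]\le C\delta^{P-r}\qquad\text{for integers }0\le r\le b^{l+1},\tag{9}$$

where the quotient is understood as the absolute value of a polynomial. The weights of the leaves are denoted by $h_j$ and $H_j$. Intervals with $a_I=0$ have weight zero, as do their descendants, and we omit them from sums.

*Step 3: A pathwise inequality.* For $I$ of level $l$, let

$$A_I=H_I\int_{a_I}^{\bar a_I}\chi_l(x/a_I)\,dx.$$

At a leaf, $A_j\ge H_j(a_{j+1}-a_j)$. At any other interval, $A_I-\sum_{I'}A_{I'}=H_IS_I$, where $S_I$ is $a_I$ times the sum, over the children, of

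$$\int_t^{t'}\big(\chi_l(x)-\chi_l(t)\chi_{l-1}(x/t)\big)\,dx,\qquad t=\frac{a_{I'}}{a_I},\quad t'=\frac{\bar a_{I'}}{a_I}.\tag{10}$$

The subtracted term is zero when $t=0$. By (8), each integral is nonnegative. Summing over the tree gives

$$\sum_jH_j(a_j-a_{j+1})\ge-A_{\rm root}+\sum_IH_IS_I.\tag{11}$$

Let $\mu_I$ be the largest value of $|\chi_l(t)-1|$ among the children of $I$. Suppose that it is attained at $t^*$, and put $s_I=|t^*-1|$. We claim that

$$S_I\ge c\,\mu_I\,a_Is_I\,L^{-u-1}.\tag{12}$$

Write $s=s_I$, which we may take to be positive. The successive values of $t$ go from $1$ to $t^*$ in fewer than $L$ steps.

If $t^*<1$, some downward step covers a part of $[1-s/2,1]$ of length $s/(2L)$. For this step, $t\ge1/2$ and $t'/t\le1-s/(2L)$. By (8), its integral (10) is at least

$$t\chi_l(t)\int_{1-s/(2L)}^1\big(\chi_{l-1}(x)-\chi_{l-1}(x)^2\big)dx\ge c(s/L)^{u+1}.$$

Since $\mu_I\le Cs^u$, this proves (12).

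If $t^*>1$, some upward step covers a part of $[1+s/2,1+s]$ of length $s/(2L)$. On the upper half of that part, $x\ge t^*/2$ and $x/t\ge1+\min(s,1)/(8L)$. By (8) and the boundedness of $f'$, the integrand there is at least

$$\chi_l(x)\big(1-1/\chi_{l-1}(x/t)\big)\ge c\,\chi_l(t^*)\big(\min(s,1)/L\big)^u.$$

Since $\mu_I\le C\chi_l(t^*)\min(s,1)^u$, we again have (12).

*Step 4: Expectations.* Let $W_j=\max(|D_j|,2\eta)$, so that $|W_j-a_j|\le3\eta$. Put

$$\Sigma=a_i^P+L\sum_IH_I\mu_I.$$

As a function of $j$, the weight $H_j$ is a linear combination of indicators of intervals. The coefficients are $a_i^P$ and the differences $H_{I'}-H_I$, and their absolute sum is at most $\Sigma$. Hence $\max_jH_j\le\Sigma$. Moreover, replacing each difference $a_j-a_{j+1}$ in (11) by $W_j-W_{j+1}$ changes the sum by at most $6\eta\Sigma$.

Where $|D_j|\ge2\eta$, the numbers $D_j$ and $e_j$ have the same sign, and $H_j\le h_je_j/\eta$. Elsewhere, $W_j\le W_{j+1}$ and $a_j\le3\eta$. Lemma 3 therefore gives

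$$E[H_j(W_j-W_{j+1})]\le E\big[h_j\Delta_j+\eta^{-1}h_je_jY_j+H_j1\{a_j\le3\eta\}\big].$$

Sum over $j$. Apply Lemma 1 to the first term, Lemma 4 with $q_j=h_je_j\le2\Sigma$ to the second, and (9) with $r=b$ to the third. Together with (11), this yields

$$-E[A_{\rm root}]\le C\eta\delta^P+CT\eta^b\delta^{P-b}+\sum_IE\big[H_I(C\eta L\mu_I-S_I)\big].\tag{13}$$

We first bound the left side. If $\rho_{i+T}=N$, then $a_{i+T}=0$ and $-A_{\rm root}=a_i^{P+1}\int_0^1\chi_J$. In every case, $A_{\rm root}\le C(a_ia_{i+T})^{(P+1)/2}$, because $\deg\chi_J+1\le P/2$. Lemma 5 with $q=e_i^{P+1}$ and the Cauchy–Schwarz inequality give

$$-E[A_{\rm root}]\ge(c-C\sqrt\eta)\,\delta^{P+1}.$$

For the right side, let $\theta=C'\eta L^{u+2}$ with $C'$ large. By (12), the term of $I$ in (13) is nonpositive when $a_Is_I\ge\theta$. Otherwise,

$$\mu_I\le C\big((\theta/a_I)^u+(\theta/a_I)^{\deg\chi_l}\big).$$

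If $\delta\ge\theta$, then (9) bounds the expectation of that term by $C(\theta/\delta)^{u+1}\delta^{P+1}$. There are at most $T$ such terms. Dividing (13) by $\delta^{P+1}$, we find that either $\delta<\theta$ or

$$c\le C\eta/\delta+C(T/\eta)(\theta/\delta)^{u+1}.$$

In both cases, $\delta\le C\theta(T/\eta)^{1/(u+1)}$. By (7), this is at most $C\epsilon^{1-\nu}$. **Q.E.D.**

## VII. Conclusion

For bounded payoffs and uniformly accurate features with bounded weights, the number of exercise dates need not affect either the accuracy of a price or the number of trajectories used to find it. What limits accuracy is computation. Every exponent of $\epsilon$ below one is attainable in polynomial time, and exponent one, up to logarithms, in quasi-polynomial time. A polynomial-time method with the latter accuracy would give a much faster algorithm for noisy parities. We leave open whether the logarithms in Theorem 3 can be removed at quasi-polynomial cost, and how far the exponents in the sample sizes can be reduced.
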